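# Approximate Descriptions of the Steiner Equivalent Subgraph and Steiner Network Polyhedra for Series-Parallel Digraphs

Claude

*Autonomous unpublished manuscript*

### Abstract

Dicut and nonnegativity inequalities are known to describe the dominant of the Steiner equivalent subgraph polytope of a strongly connected series-parallel digraph. Without strong connectivity this is false. We prove that it remains true up to a factor of 2, and that the same factor holds for any set of demand pairs. The reason is a packing theorem: the arcs of a series-parallel digraph can be split into $k$ classes, each of which links $u$ to $v$ whenever the digraph has $2k-1$ arc-disjoint dipaths from $u$ to $v$. For arbitrary arc-connectivity requirements we obtain a factor of 8. With nonnegative costs, this gives a 2-approximation for directed Steiner forest and an 8-approximation for directed survivable network design on digraphs whose underlying graph has treewidth at most two. We also show that directed Steiner forest is APX-hard on these digraphs, and that the integrality gaps of the two problems are at least 4/3 and 3.

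**Key Words:** Steiner equivalent subgraphs, directed Steiner forest, survivable networks, dicuts, series-parallel graphs, integrality gap.

### Résumé

Dans un graphe orienté série-parallèle, fortement connexe ou non, les inégalités de coupe et de non-négativité décrivent à un facteur 2 près le dominant du polytope des sous-graphes équivalents Steiner. Ce facteur vaut pour tout ensemble de demandes. Pour des exigences d'arc-connexité quelconques, les inégalités de coupe et les inégalités triviales suffisent à un facteur 8 près. Nous en déduisons des algorithmes d'approximation pour des coûts positifs ou nuls, et nous donnons des bornes inférieures.

## 1 Introduction

Consider a loopless digraph $G=(V,A)$, in which parallel arcs are allowed, and an integer requirement $r(u,v)\ge 0$ for each ordered pair of distinct nodes. An *$r$-network* is a set $F\subseteq A$ that contains $r(u,v)$ arc-disjoint $uv$-dipaths for every pair $(u,v)$. We always assume that $A$ is an $r$-network. Finding an $r$-network of minimum cost, for costs $c\in R_+^A$, is the *directed survivable network design problem*. When $r$ takes only the values 0 and 1, we identify it with the set $D$ of pairs of requirement 1, the *demands*, and the problem is called *directed Steiner forest*. For a terminal set $S\subseteq V$, let $D(S)$ consist of the pairs $(u,v)$ of distinct terminals such that $G$ has a $uv$-dipath. The $D(S)$-networks are the *Steiner equivalent subgraphs* of Hadjar [10].

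We write $DSNP(G,r)$ for the dominant of the Steiner network polytope, that is, the convex hull of the incidence vectors of the $r$-networks plus $R_+^A$. The dominant of the Steiner equivalent subgraph polytope is $DSESP(G,S)=DSNP(G,D(S))$.

For $W\subseteq V$, the *dicut* $\delta^+(W)$ is the set of arcs leaving $W$; arcs may also enter $W$. It is a *$uv$-dicut* if $u\in W$ and $v\notin W$. By Menger's theorem, the incidence vectors of the $r$-networks are the integer solutions of

$$x(\delta^+(W))\ge r(u,v),\quad \forall\, W\subset V,\ u\in W,\ v\notin W, \tag{1}$$

$$x(e)\ge 0,\quad \forall\, e\in A, \tag{2}$$

$$x(e)\le 1,\quad \forall\, e\in A. \tag{3}$$

Let $P(G,r)$ be the solution set of (1)–(3) and $DP(G,r)$ that of (1)–(2). The *integrality gap* of a class of instances is the supremum of the ratio between the minimum cost of an $r$-network and $\min\{cx: x\in P(G,r)\}$.

The published exact results for series-parallel digraphs concern special demand sets. When $G$ is also strongly connected, $DSESP(G,S)=DP(G,D(S))$. This was proved by Chopra [5] for $S=V$ and by Hadjar [10] for every $S$. The dicut relaxation is also exact when all demands have the same source, by work of Prodon, Liebling and Gröflin [15] and Goemans [8]. Hadjar defines Steiner equivalent subgraphs without assuming strong connectivity, but his theorem requires it. We ask what is left of the theorem when that assumption is dropped.

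In undirected graphs, Jain [11] proved that the cut relaxation has gap at most 2 for all requirements. Kerivin and Mahjoub [12] showed that it is exact on series-parallel graphs when the requirements come from even node types. Bateni, Hajiaghayi and Marx [3] solved undirected Steiner forest in polynomial time on series-parallel graphs and gave an approximation scheme for bounded treewidth. Digraphs behave much worse. The gap is unbounded even with one source (Zosin and Khuller [17]), and directed Steiner forest is as hard to approximate as Label Cover (Dodis and Khanna [6]). The best earlier ratio we know of that covers series-parallel digraphs with arbitrary demands is the $O(\log^6|D|)$ of Chekuri and Jain [4] for planar digraphs. That ratio is not relative to the linear relaxation, whose gap they leave open.

We show in Section 2 that $2\,DP(G,D)\subseteq DSNP(G,D)$ for every series-parallel digraph $G$ and every demand set $D$. In particular, Hadjar's description holds up to a factor of 2 with no connectivity assumption. In Section 3 we prove that $8\,P(G,r)\subseteq DSNP(G,r)$ for these digraphs and all requirements, and we turn both results into polynomial algorithms. Section 4 gives lower bounds on the gaps. It also shows that directed Steiner forest, unlike its undirected version, is APX-hard on series-parallel digraphs. Section 5 treats the dominant of the Steiner dicut polytope, and Section 6 states what remains open.

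We close with some conventions. A digraph is *series-parallel* if its underlying graph has no $K_4$ minor, or equivalently has treewidth at most two. The orientation is arbitrary, so this class is wider than the acyclic two-terminal class for which Majthoub Almoghrabi, Skutella and Warode [14] round multiflows along a series-parallel decomposition. We write $x(B)=\sum_{e\in B}x(e)$. For $w\in R_+^A$, the minimum weight of a $uv$-dicut is $\lambda_w(u,v)$. The elements of $K=\{1,\dots,k\}$ are called *colours*.

## 2 $DSESP(G,S)$ and $DSNP(G,D)$ for series-parallel digraphs

We first set up the decomposition used for both upper bounds.

A *dipole* is a digraph with two distinguished nodes $s$ and $t$, its *poles*. Its other nodes are *inner*. A *basic* dipole has no inner node and at most one arc. The *parallel composition* of $N_1$ and $N_2$ identifies their poles $s$ and their poles $t$. Their *series composition* identifies the pole $t$ of $N_1$ with the pole $s$ of $N_2$, which becomes an inner node $m$. We call $N_1$ and $N_2$ the *parts* of the composition. Their node sets are $V_1$ and $V_2$, and other objects attached to $N_j$ also carry the index $j$.

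Up to parallel edges, a graph with at least two nodes and no $K_4$ minor is a spanning subgraph of a 2-tree, which can be found in polynomial time [16]. A 2-tree is built from its edges by series and parallel compositions. Representing the added edges by basic dipoles without arcs, we obtain a construction of $G$ from $O(|V|+|A|)$ basic dipoles. We fix this construction. Its *skeleton* is the connected graph on $V$ with one edge for each basic dipole.

The *opposite* $N^*$ of a dipole $N$ is the same digraph with the names of the poles exchanged. If $N$ is the series composition of $N_1$ and $N_2$, then $N^*$ is that of $N_2^*$ and $N_1^*$. The *pieces* of $G$ are the dipoles occurring in the construction and their opposites. Each arc $e$ goes from $s$ to $t$ in exactly one basic piece, denoted by $N_e$. The *partner* of a part of a series composition is the opposite of the other part. This relation is symmetric, and two partners share no arc and no inner node.

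The *forward sets* of a piece $N$ are defined recursively, where $W_j$ stands for any forward set of $N_j$:

- if $N$ is basic, its only forward set is $\{s\}$;
- if $N$ is a parallel composition, they are the sets $W_1\cup W_2$;
- if $N$ is a series composition, they are the sets $W_1$ and the sets $V_1\cup W_2$.

A forward set $W$ contains $s$ and not $t$. Let $\delta(W)$ be the set of arcs of $N$ that leave it. In the parallel case $\delta(W)=\delta(W_1)\cup\delta(W_2)$. In the series case $\delta(W)$ equals $\delta(W_1)$ or $\delta(W_2)$.

Let $d=(u,v)$ be a pair of distinct nodes of $G$, not necessarily in $N$. We say that $W$ *respects* $d$ if $u\notin V(N)\setminus W$ and $v\notin W$. Given weights $w\ge0$, let $p(N)$ be the minimum of $w(\delta(W))$ over all forward sets of $N$. Let $\mu(N,d)\ge p(N)$ be the minimum over those that respect $d$, or $+\infty$ if there are none. We write $p$ and $\mu$ when $N$ and $d$ are clear. The definitions give the following.

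**Remark 1** *Let $W$ be a forward set of $N$ that respects $d=(u,v)$.*

*(i) In a parallel composition, $W_1$ and $W_2$ respect $d$, $p=p_1+p_2$ and $\mu=\mu_1+\mu_2$.*

*(ii) In a series composition, $p=\min(p_1,p_2)$. If $W$ arises from $W_j$, then $W_j$ respects $d$ and $\mu\le\mu_j$.*

*(iii) If neither $u$ nor $v$ is an inner node of $N$, then all forward sets of $N$ respect $d$, so $\mu=p$.*

**Lemma 1** *Let $N$ be the series composition of $N_1$ and $N_2$, and let $d=(u,v)$. If $v\in V(N)$, then $\mu(N_1,d)+\mu(N_2^*,d)\ge\lambda_w(u,v)$. If $u\in V(N)$, then $\mu(N_1^*,d)+\mu(N_2,d)\ge\lambda_w(u,v)$.*

**Proof.** Let $W'$ and $W''$ be forward sets of the two partners in question, both respecting $d$. Then $\delta(W')\cup\delta(W'')$ is a $uv$-dicut of $G$. It is induced by $W'\cup W''\cup(V\setminus V(N))$ in the first case and by $W'\cup W''$ in the second. □

**Lemma 2** *Let $d=(u,v)$. Every $uv$-dicut of $G$ contains one of the following:*

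*(i) $\delta(W)$, where $W$ is a forward set of $N\in\{G,G^*\}$ that respects $d$, and $\mu(N,d)\ge\lambda_w(u,v)$;*

*(ii) $\delta(W')\cup\delta(W'')$, where $W'$ and $W''$ are forward sets of two partners $N'$ and $N''$, both respect $d$, and $\mu(N',d)+\mu(N'',d)\ge\lambda_w(u,v)$.*

**Proof.** Let the dicut be $\delta^+(W)$, with $u\in W$ and $v\notin W$. Working in the skeleton, replace $W$ by its component containing $u$. Then replace $V\setminus W$ by its component containing $v$. The dicut can only shrink, and now both $W$ and $V\setminus W$ are connected.

We first show by induction that $W\cap V(N)$ is a forward set of any piece $N$ with $s\in W$ and $t\notin W$. Only the series case needs an argument. If $m\notin W$, then $W$ avoids both poles of $N_2$ and contains $s\notin V_2$. Being connected, it avoids $V_2$, and we apply induction to $N_1$. If $m\in W$, then likewise $V_1\subseteq W$, and we apply induction to $N_2$.

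So (i) holds if $W$ separates the poles of $G$. Otherwise, let $Z$ be the one of $W$ and $V\setminus W$ that contains no pole of $G$. Take a deepest piece $N$ of the construction such that $Z$ consists of inner nodes of $N$. Since $Z$ is nonempty and connected, $N$ is a series composition and $m\in Z$. If $Z=V\setminus W$, then $v\in V(N)$ and $W$ induces forward sets of $N_1$ and $N_2^*$. If $Z=W$, then $u\in V(N)$ and $W$ induces forward sets of $N_1^*$ and $N_2$. In both cases Lemma 1 gives (ii). □

The polyhedral result will follow from a packing theorem. For $w\equiv1$, the sets it provides are arc-disjoint.

**Theorem 1** *Let $G$ be a series-parallel digraph, $w\in Z_+^A$ and $k$ a positive integer. There are sets $F_1,\dots,F_k\subseteq A$ such that each arc $e$ belongs to at most $w(e)$ of them, and each $F_i$ contains a $uv$-dipath for every pair with $\lambda_w(u,v)\ge 2k-1$.*

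**Proof.** For a linear order $\sigma$ of $K$ and an integer $j\ge0$, let $\sigma[j]$ be the set of its first $\min(j,k)$ colours. A *frame* for a piece $N$ is a triple $(\sigma,\tau,L)$, where $\sigma$ and $\tau$ are orders of $K$ and $L\subseteq K$, such that

$$\sigma[p]=\tau[p],\qquad\text{and}\qquad L\subseteq\sigma[i]\cup\tau[j]\ \text{ whenever } i,j\ge p \text{ and } i+j\ge p+|L|. \tag{4}$$

Informally, $\sigma$ will serve the pairs that start inside $N$, and $\tau$ those that end inside $N$. The set $L$ holds the colours that a dicut cannot count on finding outside $N$.

The *mirror* $\bar\sigma$ of an order $\sigma$, relative to $N$, lists $\sigma[p]$ first and then the other colours in reverse order. Clearly $(\sigma,\bar\sigma,K)$ and $(\bar\sigma,\sigma,K)$ are frames.

We give each of $G$ and $G^*$ a frame of the form $(\sigma,\bar\sigma,K)$ and proceed downwards. Suppose that $N$ has the frame $(\sigma,\tau,L)$.

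*Parallel rule.* Let $C=\sigma[p]$, ordered by $\sigma$. Let $C_1$ consist of its first $\min(p_1,k)$ colours and $C_2$ of its last $\min(p_2,k)$ colours, so that $C=C_1\cup C_2$. The order $\sigma_1$ lists $C_1$, then $K\setminus C$ in the order $\sigma$, then $C\setminus C_1$. The order $\tau_1$ is the same, except that $K\setminus C$ is listed in the order $\tau$. We give $N_1$ the triple $(\sigma_1,\tau_1,L_1)$, where $L_1=L\setminus C_2$. By construction,

$$\sigma[i+p_2]\subseteq\sigma_1[i]\cup C_2\quad\text{and}\quad\tau[i+p_2]\subseteq\tau_1[i]\cup C_2,\qquad\forall\, i\ge p_1. \tag{5}$$

The triple of $N_2$ is defined in the same way, with the indices exchanged.

*Series rule.* Let $\sigma_1$ list $\tau[p_1]$ first and then the other colours, each group in the order $\sigma$. Since $\sigma[p]=\tau[p]\subseteq\tau[p_1]$,

$$\sigma[i-p_1+p]\subseteq\sigma_1[i],\qquad\forall\, i\ge p_1. \tag{6}$$

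We give $N_1$ the triple $(\sigma_1,\tau,L)$ if $p(N_2^*)\ge k$, and $(\sigma_1,\bar\sigma_1,K)$ otherwise. Symmetrically, let $\tau_2$ list $\sigma[p_2]$ first and then the other colours, each group in the order $\tau$. We give $N_2$ the triple $(\sigma,\tau_2,L)$ if $p(N_1^*)\ge k$, and $(\bar\tau_2,\tau_2,K)$ otherwise. Thus a piece has $L=K$ whenever its partner has $p<k$.

**Claim 1** *These triples are frames. In the series case, $(\sigma_1,\tau,L)$ and $(\sigma,\tau_2,L)$ are frames for $N_1$ and $N_2$ whether or not they are the ones chosen.*

**Proof.** The series case follows from (6), by applying (4) to $i-p_1+p$ and $j$, and symmetrically for $N_2$.

In the parallel case, $\sigma_1[p_1]=\tau_1[p_1]=C_1$. If $p\ge|L|$, then (4) with $i=j=p$ gives $L\subseteq C$. Hence $L_1\subseteq C_1$ and we are done. If $p<|L|$, then (4) with $i=|L|$ and $j=p$ gives $L=\sigma[|L|]\supseteq C$, so $|L_1|=|L|-p_2$. Let $i,j\ge p_1$ satisfy $i+j\ge p_1+|L_1|$. Then $(i+p_2)+(j+p_2)\ge p+|L|$. By (4) and (5), $L\subseteq\sigma_1[i]\cup\tau_1[j]\cup C_2$, as required. □

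Give each arc $e$ the colours in $\sigma[w(e)]$, where $\sigma$ is taken from the frame of $N_e$. Let $F_i$ be the set of arcs that have colour $i$. Then $e$ lies in at most $w(e)$ of these sets. For a forward set $W$, let $\Gamma(W)$ be the set of colours appearing on $\delta(W)$.

**Claim 2** *Every forward set $W$ of a piece satisfies $\sigma[p]\subseteq\Gamma(W)$.*

**Proof.** This holds for basic pieces, and we use induction. In a parallel composition, $\Gamma(W)$ contains $C_1\cup C_2$. In a series composition, it contains $\tau[p_1]$ or $\sigma[p_2]$, and both contain $\sigma[p]$. □

From now on, fix a pair $d=(u,v)$ with $\lambda_w(u,v)\ge2k-1$.

**Claim 3** *Let $N$ be a piece with frame $(\sigma,\tau,L)$, and let $W$ be a forward set of $N$ that respects $d$.*

*(a) If $v$ is not an inner node of $N$, then $\sigma[\mu]\subseteq\Gamma(W)$.*

*(b) If $u$ is not an inner node of $N$, then $\tau[\mu]\subseteq\Gamma(W)$.*

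*(c) If $\mu\ge|L|$, then $L\subseteq\Gamma(W)$.*

**Proof.** We use induction on $N$. For a basic piece $\mu=p$, and the three statements follow from Claim 2 and (4).

*Case 1: $N$ is a parallel composition.*

By Claim 2, $\Gamma(W)$ contains $C_1$ and $C_2$. Suppose first that one part, say $N_2$, has neither $u$ nor $v$ as an inner node. Then $\mu=\mu_1+p_2$, so (a) and (b) follow from (5) and the same statements for $N_1$. Now let $\mu\ge|L|$. If $p\ge|L|$, then $L\subseteq C$. Otherwise $\mu_1\ge|L|-p_2=|L_1|$, so $\Gamma(W)\supseteq L_1\cup C_2\supseteq L$. This proves (c).

In the remaining situation $u$ is an inner node of one part, say $N_1$, and $v$ is an inner node of $N_2$. Only (c) applies to $N$. By (a) for $N_1$, (b) for $N_2$ and (5),

$$\Gamma(W)\supseteq\sigma[\mu_1+p_2]\cup\tau[\mu_2+p_1].$$

Both arguments are at least $p$, and their sum is $p+\mu$. So (c) follows from (4).

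*Case 2: $N$ is a series composition.*

We treat $W=W_1$. The case $W=V_1\cup W_2$ is symmetric: exchange $u$ with $v$, $s$ with $t$, $\sigma$ with $\tau$, and the two parts. Since $W$ respects $d$, we have $u\notin V_2$ and $\mu\le\mu_1$.

Suppose that $v\in V_1$. As $v\ne s$, it is an inner node of $N$, so only (b) and (c) apply. If $p(N_2^*)\ge k$, then $N_1$ has the same $\tau$ and $L$ as $N$, and both statements follow by induction. Suppose that $p(N_2^*)<k$. Every forward set of $N_2^*$ respects $d$, so Lemma 1 gives $\mu_1\ge2k-1-p(N_2^*)\ge k$. The frame of $N_1$ has third entry $K$, so (c) for $N_1$ gives $\Gamma(W)=K$.

Suppose that $v\notin V_1$. By (a) for $N_1$, we have $\Gamma(W)\supseteq\sigma_1[\mu_1]\supseteq\tau[p_1]$. We check the three statements in turn.

- If $v$ is not an inner node of $N$, then every set $V_1\cup W_2$ respects $d$. Hence $\mu\le\min(\mu_1,p_2)\le\mu_1-p_1+p$, and (6) gives (a).
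- If $u$ is not an inner node of $N$, then $\mu\le\mu_1=p_1$ by Remark 1(iii), which gives (b).
- If $\mu\ge|L|$, apply (4) to the frame $(\sigma_1,\tau,L)$ of Claim 1, with $i=\mu_1$ and $j=p_1$. This gives (c). □

It remains to show that every $uv$-dicut carries all $k$ colours. Apply Lemma 2. In case (i), $\mu\ge k$ and $L=K$, so Claim 3(c) applies.

In case (ii), suppose that one partner, say $N''$, has neither $u$ nor $v$ as an inner node. Then $\mu(N'',d)=p(N'')$. If this number is at least $k$, then $\Gamma(W'')=K$ by Claim 2. If not, then $\mu(N',d)\ge k$ and $N'$ has $L=K$, so $\Gamma(W')=K$ by Claim 3(c).

Otherwise, each partner has exactly one of $u$ and $v$ as an inner node. One of the partners has $\mu\ge k$, and Claim 3(a) or 3(b) applies to it. The theorem is proved. □

**Corollary 1** *For every series-parallel digraph $G$ and every demand set $D$,*

$$2\,DP(G,D)\subseteq DSNP(G,D)\subseteq DP(G,D).$$

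*In particular, $2\,DP(G,D(S))\subseteq DSESP(G,S)$ for every terminal set $S$, whether or not $G$ is strongly connected.*

**Proof.** The second inclusion is clear. For the first, it suffices to consider a rational point $x\in DP(G,D)$. Choose $k$ so that $w=2kx$ is integral. Every demand has $\lambda_w\ge2k$, so the sets $F_i$ of Theorem 1 are $D$-networks. The average of their incidence vectors is at most $w/k=2x$. □

## 3 $DSNP(G,r)$ for series-parallel digraphs

Higher requirements bring a new difficulty. An arc contributes at most one unit to a dicut, so arcs with $x(e)=1$ gain nothing when $x$ is scaled up. We deal with this by replacing the orders with words in which each colour occurs twice.

**Theorem 2** *Let $G$ be a series-parallel digraph, $k$ a positive integer and $w\in Z^A$ with $0\le w\le8k$. There are sets $F_1,\dots,F_k\subseteq A$ such that each arc $e$ belongs to at most $w(e)$ of them, and each $F_i$ contains $\lfloor\lambda_w(u,v)/(8k)\rfloor$ arc-disjoint $uv$-dipaths for all distinct nodes $u$ and $v$.*

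**Proof.** Put $q=8k$. We attach to each piece $N$ a word $\omega$ of length $2k$ in which every colour occurs exactly twice. Let $f\in\{0,\dots,q-1\}$ be the remainder of $p$ modulo $q$. A colour is *marked* in $N$ if it occurs among the first $\min(f,2k)$ letters of $\omega$.

For a given colour, let $b$ be the number of letters before its second occurrence, and put

$$\pi=\begin{cases}p-f+q&\text{if the colour is marked,}\\ p-f&\text{otherwise.}\end{cases}$$

An unmarked colour has $b\ge f$. Hence, for every colour,

$$0\le b\le2k-1\qquad\text{and}\qquad\pi\ge p-b. \tag{7}$$

For a fixed word and colour, $\pi=h(p)$, where $h$ is nondecreasing and $h(p+q)=h(p)+q$.

Choose the words of $G$ and $G^*$ arbitrarily. In a series composition, give both parts the word of $N$. Then $b_j=b$ and $\pi_j\ge\pi$ for $j=1,2$.

**Claim 4** *In a parallel composition, the words $\omega_1$ and $\omega_2$ can be chosen so that every colour satisfies*

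$$\pi_1+\pi_2\ge\pi,\qquad b_1\le b+\pi_2-p_2,\qquad b_2\le b+\pi_1-p_1. \tag{8}$$

**Proof.** Assume that $f_1\ge f_2$. The number $\pi_j-p_j$ equals $q-f_j>0$ if the colour is marked in $N_j$, and $-f_j$ otherwise. If the colour is marked in $N_j$ and $f_j<2k$, then $\pi_j-p_j>6k$, so the inequality containing this term holds automatically.

*Case 1: $f_1\ge2k$.*

Every colour is marked in $N_1$, whatever $\omega_1$ is. Take $\omega_2=\omega$. Then $b_2=b$, which gives the third inequality. Since $\pi_1$ is a multiple of $q$ and exceeds $p_1$,

$$\pi=h(p_1+p_2)\le h(\pi_1+p_2)=\pi_1+\pi_2.$$

If $f_2\ge2k$, take $\omega_1=\omega$; the second inequality holds for the same reason as the third. Otherwise, obtain $\omega_1$ from $\omega$ by moving the first $f_2$ letters to the end. A colour that is not marked in $N_2$ then has $b_1=b-f_2$, as required.

*Case 2: $f_1<2k$.*

Here $f=f_1+f_2$. Write $\omega=BR$, where $B$ has $\min(f,2k)$ letters. Since $f\ge2f_2$, at least $\min(f_2,k)$ colours are marked in $N$. Let $X$ consist of the $\min(f_2,k)$ marked colours with the smallest values of $b$. Let $B_2$ be the subword of $B$ formed by the first occurrences of the colours of $X$, and let $B_1$ be the rest of $B$. Put

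$$\omega_1=B_1RB_2,\qquad\omega_2=B_2RB_1.$$

We have $|B_2|\le f_2$ and $|B_1|=\min(f,2k)-\min(f_2,k)\le f_1$. So every colour occurring in $B_j$ is marked in $N_j$. A colour marked in $N$ is therefore marked in at least one part, which gives the first inequality.

Consider a colour not marked in $N_2$. It is not in $X$, so $X\ne K$ and $|B_2|=f_2$. Its second occurrence in $\omega$ follows all letters of $B_2$. This holds by the choice of $X$ if the colour is marked in $N$, and otherwise because that occurrence lies in $R$. Hence $b_1=b-f_2$.

Consider a colour not marked in $N_1$. It does not occur in $B_1$, and $B_2$ contains only first occurrences, so its second occurrence lies in $R$. Thus $R$ is nonempty, $f<2k$, $f_2<k$ and $|B_1|=f_1$. Hence $b_2=b-f_1$. □

For the piece $N_e$ we have $p=w(e)\le q$, so $\pi\in\{0,q\}$. Put $e$ in $F_i$ when colour $i$ has $\pi=q$ in $N_e$. This happens for at most $w(e)$ colours. Fix a colour $i$, and let $z$ be $q$ times the incidence vector of $F_i$. Induction on the pieces shows that

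$$z(\delta(W))\ge\pi\quad\text{for every forward set } W. \tag{9}$$

**Claim 5** *Let $W$ be a forward set of $N$ that respects $d=(u,v)$. Then $z(\delta(W))\ge\mu-b-\eta$, where $\eta=2(2k-1)$ if both $u$ and $v$ are inner nodes of $N$, and $\eta=0$ otherwise.*

**Proof.** For a basic piece, use (7) and (9). In a series composition, if $W$ arises from $W_j$, then $\mu\le\mu_j$, $b=b_j$ and $\eta\ge\eta_j$, so induction applies.

Consider a parallel composition. If one part, say $N_2$, has neither $u$ nor $v$ as an inner node, then by induction, (9) and (8),

$$z(\delta(W))\ge\mu_1-b_1-\eta+\pi_2\ge\mu_1+p_2-b-\eta=\mu-b-\eta.$$

Otherwise each part has exactly one of them as an inner node. Then $z(\delta(W))\ge\mu_1-b_1+\mu_2-b_2\ge\mu-\eta$ by (7). □

At most one of two partners has both $u$ and $v$ as inner nodes. By Lemma 2 and Claim 5, every $uv$-dicut therefore has $z$-weight at least

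$$\lambda_w(u,v)-4(2k-1)>\lambda_w(u,v)-q.$$

So it contains at least $\lfloor\lambda_w(u,v)/q\rfloor$ arcs of $F_i$, and Menger's theorem finishes the proof. □

Taking $w=8kx$ and arguing as for Corollary 1, we obtain the following.

**Corollary 2** *For every series-parallel digraph $G$ and all requirements $r$, $8\,P(G,r)\subseteq DSNP(G,r)$.*

Both proofs are algorithmic.

**Corollary 3** *Given a series-parallel digraph, requirements $r$ and rational costs $c\ge0$, one can find in polynomial time an $r$-network of cost at most $8\min\{cx:x\in P(G,r)\}$. If $r$ takes only the values 0 and 1, the factor 8 can be replaced by 2.*

**Proof.** Inequalities (1) can be separated by minimum cut computations, so a rational optimum $x$ can be found in polynomial time [9]. Let $k$ be a common denominator of its entries. Apply Theorem 2 with $w=8kx$, or Theorem 1 with $w=2kx$. The cheapest $F_i$ has the required cost.

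The number $k$ has polynomially many digits but may be too large to list the colours. We therefore maintain a partition of $K$ into intervals, initially $\{K\}$. Each order or word is stored as a sequence of these intervals, each read upwards or downwards. The numbers $p(N)$ are computed from the basic pieces upwards, and the sets $L$ are needed only in the analysis.

Processing a piece requires selecting a bounded number of initial or final segments, among them the set $X$ of Claim 4. Each selection splits at most one interval in two. All other operations rearrange or reverse whole intervals. The final partition thus has $O(|V|+|A|)$ intervals, and colours in the same interval have the same set $F_i$. □

## 4 Lower bounds for series-parallel digraphs

The first bound below shows that Hadjar's theorem can fail when a single pendant terminal is attached to a strongly connected digraph.

**Theorem 3** *On series-parallel digraphs, the integrality gap is at least $6/5$ for Steiner equivalent subgraphs, at least $4/3$ for directed Steiner forest, and at least $3$ for directed survivable network design.*

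**Proof.** *Steiner equivalent subgraphs.* Take nodes $s,t,t',v_1,v_2$, all of them terminals except $t$. The arcs $(s,v_1)$, $(s,v_2)$ and $(t,t')$ cost 0. The five arcs $(t,s)$, $(v_i,s)$ and $(v_i,t)$, for $i=1,2$, cost 1. Let $x$ be 1 on the former arcs and $1/2$ on the latter. It supports a unit flow from $s$ to each other terminal and from each $v_i$ to $s$, so it satisfies (1). Its cost is $5/2$.

A Steiner equivalent subgraph must meet the five dicuts induced by $\{s,v_1,v_2\}$, $\{v_i\}$ and $\{v_i,t,t'\}$. These contain only arcs of cost 1, and each such arc lies in two of them. Hence its cost is at least 3.

*Directed Steiner forest.* Let $H$ be a simple graph on $\{1,\dots,n\}$, with minimum vertex cover size $vc(H)$. Take nodes $o,s,t$, and nodes $u_i,v_i,m_i,y_i,z_i$ for each $i$. The arcs of cost 0 are

$$(o,s),\ (o,t),\ (u_i,s),\ (u_i,m_i),\ (m_i,v_i),\ (m_i,y_i),\ (t,y_i),\ (m_i,z_i),\ (t,z_i).$$

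The arcs of cost 1 are

$$\alpha_i=(z_i,t),\qquad\beta_i=(z_i,m_i),\qquad\gamma_i=(s,v_i).$$

The nodes $u_i$ and $v_i$ are adjacent only to $s$ and $m_i$. The nodes $y_i$ and $z_i$ are adjacent only to $m_i$ and $t$. So the digraph is series-parallel. The demands are $(z_i,y_i)$ and $(o,v_i)$ for all $i$, and $(u_i,v_j)$ for each edge $ij$ of $H$ with $i<j$. Each demand has two arc-disjoint dipaths:

| Demand | First dipath | Second dipath |
|---|---|---|
| $(z_i,y_i)$ | $z_i\,t\,y_i$ | $z_i\,m_i\,y_i$ |
| $(o,v_i)$ | $o\,s\,v_i$ | $o\,t\,z_i\,m_i\,v_i$ |
| $(u_i,v_j)$ | $u_i\,s\,v_j$ | $u_i\,m_i\,z_i\,t\,z_j\,m_j\,v_j$ |

Thus $x\equiv1/2$ is feasible, with cost $3n/2$.

We claim that the integer optimum is $n+vc(H)$. Given a vertex cover $U$, take the arcs of cost 0, the arcs $\alpha_i,\gamma_i$ for $i\in U$, and the arcs $\beta_i$ for $i\notin U$. This set contains a dipath from the table for each demand, and it costs $n+|U|$.

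Conversely, a feasible set must meet $\{\alpha_i,\beta_i\}$ and $\{\beta_i,\gamma_i\}$ for each $i$, and $\{\alpha_i,\gamma_j\}$ for each demand $(u_i,v_j)$. These are the dicuts induced by

$$\{z_i\},\qquad V\setminus\{u_i,m_i,v_i\},\qquad\{s,u_i,m_i,y_i,z_i\}\cup\{v_l:l\ne j\}.$$

So it uses at least one of $\alpha_i,\beta_i,\gamma_i$ for each $i$, and if it uses only one, that arc is $\beta_i$. The indices for which it uses at least two therefore form a vertex cover $U$, and its cost is at least $n+|U|$. This proves the claim. For $H=K_n$, the ratio $(2n-1)/(3n/2)$ tends to $4/3$.

*Survivable networks.* Join $s$ to $t$ by $n\ge3$ dipaths $s\,y_i\,z_i\,t$, and add three copies of the reverse of each arc. The arcs $(y_i,z_i)$ cost 1 and all others cost 0. Let $r(z_i,y_j)=3$ for $i\ne j$, and let all other requirements be 0. Let $x$ be $1/(n-2)$ on the arcs of cost 1, and 1 elsewhere.

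Consider a set $W$ containing $z_i$ and not $y_j$, with $i\ne j$. If a reverse arc leaves $W$, then $x(\delta^+(W))\ge3$. Otherwise $s\in W$ and $t\notin W$. The dicut then contains $(z_i,t)$, $(s,y_j)$ and an arc of each of the other $n-2$ dipaths, so again $x(\delta^+(W))\ge3$. Thus $x$ is feasible, with cost $n/(n-2)$.

Suppose that $F$ has cost at most 2. Choose $i\ne j$ so that $F$ contains no arc $(y_l,z_l)$ with $l\ne i,j$. At most two arcs of $F$ leave $\{s,z_i\}\cup\{y_l:l\ne j\}$, so $F$ is not an $r$-network. The gap is therefore at least $3(n-2)/n$, which tends to 3. □

The second construction also gives a hardness result. We use two known facts. Minimum vertex cover is APX-hard on cubic graphs [1]. Under the Unique Games Conjecture, for every $\varepsilon>0$ it is NP-hard to distinguish $n$-node graphs with $vc(H)\le(1/2+\varepsilon)n$ from those with $vc(H)\ge(1-\varepsilon)n$ [13].

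**Corollary 4** *Directed Steiner forest is APX-hard on series-parallel digraphs, even with costs in $\{0,1\}$. Under the Unique Games Conjecture, it is NP-hard to approximate on these digraphs within any constant factor below $4/3$.*

**Proof.** A cubic graph has $n\le2\,vc(H)$. A solution of cost at most $(1+\varepsilon)(n+vc(H))$ therefore yields a vertex cover of size at most $(1+3\varepsilon)\,vc(H)$. For the second statement, the optimum $n+vc(H)$ is at most $(3/2+\varepsilon)n$ in one case and at least $(2-\varepsilon)n$ in the other. □

## 5 The dominant of the Steiner dicut polytope

For a nonempty demand set $D$, let $DSCP(G,D)$ be the dominant of the convex hull of the incidence vectors of all $uv$-dicuts with $(u,v)\in D$. Let $DQ(G,D)$ be the set of vectors $y\ge0$ such that $y(F)\ge1$ for every $D$-network $F$. Hadjar [10] used Fulkerson's blocking theory [7] to show that these polyhedra coincide when $G$ is strongly connected and series-parallel and $D=D(S)$. The same duality applies to Corollary 1.

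**Corollary 5** *For every series-parallel digraph $G$ and every nonempty demand set $D$,*

$$2\,DQ(G,D)\subseteq DSCP(G,D)\subseteq DQ(G,D).$$

**Proof.** Every $D$-network meets every dicut under consideration, which gives the second inclusion. Suppose that $y\in DQ(G,D)$ and $2y\notin DSCP(G,D)$. By separation, there is a vector $x\ge0$ with $x\cdot y'\ge1$ for all $y'\in DSCP(G,D)$ and $2x\cdot y<1$. Then $x\in DP(G,D)$, so $2x\in DSNP(G,D)$ by Corollary 1. This forces $2x\cdot y\ge1$, a contradiction. □

## 6 Concluding remarks

On series-parallel digraphs, dropping strong connectivity destroys the exactness of the dicut description but costs a factor of at most 2. The factor stays bounded for all demand pairs and all arc-connectivity requirements.

We have not determined the exact gaps. They lie in $[6/5,2]$ for Steiner equivalent subgraphs, in $[4/3,2]$ for directed Steiner forest, and in $[3,8]$ for directed survivable network design. In particular, Jain's factor 2 does not extend to series-parallel digraphs with general requirements. The threshold $2k-1$ of Theorem 1 is best possible for $k=2$. Indeed, take $w=2x$ in the first example of Theorem 3. Every demand has $\lambda_w\ge2$, but two Steiner equivalent subgraphs cost at least 6 in total, while $cw=5$.

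The hardness in Corollary 4 depends on the freedom to choose the demands. Being a Steiner equivalent subgraph is expressible in monadic second-order logic, so a cheapest one can be found in polynomial time on digraphs of bounded treewidth [2]. For Steiner equivalent subgraphs, our contribution is thus the polyhedral bound and the packing theorem.

Both upper bounds rest on Lemma 2, which reduces every dicut to at most two dicuts between the poles of pieces. We do not know whether the gaps remain bounded for treewidth three.
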